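\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\bR{\mathbb{R}}
\newcommand\bC{\mathbf{C}}
\newcommand\bD{\mathbf{D}}
\newcommand\bT{\mathbf{T}}
\newcommand\mM{\mathcal{M}}
\newcommand\mE{\mathcal{E}}
\newcommand\pE{\widetilde{\mathbb{E}}}
\newcommand\qed{\hfill$\square$}

\begin{document}

\title{Question difficulty and side information:\\ a characterization of Bayesian knowledge structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of describing an information source by the difficulties it assigns to questions is considered without any assumption of isotropy. Questions are finite, possibly randomized, partitions of a standard Borel state space. Difficulty is assumed to be continuous, to obey the chain rule, and to depend only on the joint law of the state and the correct answer. It is shown that such a functional is a mixture of Shannon entropies, taken over a measure on beliefs, if and only if the overlaps of mutually exclusive events alternate in sign. The measure is unique and is determined by yes/no questions. The density of its barycenter is the pseudotemperature of Perevalov and Grace, and at unit pseudotemperature the result characterizes conditional entropy given side information. Alternation up to order $n+1$ forces a normalized functional to lie within $2r/n$ of a single mixture on all questions with $r$ answers. The rate $1/n$ is optimal for yes/no questions, and on questions with $O(n)$ answers the error can stay above an absolute constant.
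\end{abstract}

\section{Introduction}\label{s:intro}

Anyone who consults an expert would like to know in advance what the expert knows. That knowledge cannot be inspected directly. It shows itself in the fact that some questions are easy for the expert and others are hard. Statistical decision theory starts from the opposite end: it models a source as an experiment, that is, a signal correlated with the unknown state, and derives the accuracy and the value of all answers from the law of that signal. It is natural to ask when the two descriptions agree.

Perevalov and Grace \cite{PG1} proposed to make the first description precise. They represented the {\it knowledge structure} of a source by a real functional $G$ on partitions of the parameter space, the {\it question difficulty}. From postulates of linearity and isotropy they obtained, for a complete question $\bC=\{C_1,\dots,C_r\}$,
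\begin{equation}
G(\bC)=\sum_{j=1}^r \Big(\int_{C_j}u\,dP\Big)\log\frac1{P(C_j)},
\label{eq:PG}
\end{equation}
where the scalar function $u$ is called the {\it pseudotemperature}. They observed that a scalar cannot describe a source that is much better informed in one direction than in another, and they anticipated a hierarchy of richer models, including one governed by a tensor of rank two. The purpose of their program is to predict the accuracy of answers and the loss in decision problems \cite{PG2,PG3}.

Three problems arise. Which difficulty functionals express the uncertainty left to a source that has observed something? What object replaces the scalar $u$ for such a source? Do the difficulties determine that object, and with it the accuracy and the value of the source?

We solve these problems for continuous functionals that obey the chain rule and depend only on the joint law of the state and the correct answer, with randomized questions allowed. No symmetry between states is assumed. The criterion involves the {\it overlap}, which was defined in \cite{PG1} for two questions and extends to $k$ questions by inclusion and exclusion.

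The main result, Theorem~\ref{th:main}, states that the overlaps of $k$ mutually exclusive events have sign $(-1)^k$ for all $k\ge2$ if and only if
\[
G(\bC)=\int H(\bC;Z)\,dw(Z)
\]
for a finite measure $w$ on beliefs $Z$ about the state. Here $H(\bC;Z)$ is the Shannon entropy of the question under $Z$. The measure $w$ is determined by yes/no questions, and the pseudotemperature is the density of its first moment. When $u\equiv1$, the difficulty is the conditional entropy $H(\bC\mid Y)$ for an experiment $Y$, and it determines the value of $Y$ in every finite-action decision problem with bounded loss.

We also determine how much follows from finitely many orders of overlap. For a normalized functional, the signs up to order $n+1$ give the representation with error at most $2r/n$ on questions with $r$ answers, whatever the size of the state space (Theorem~\ref{th:finite}). This is optimal up to constants both for $r=2$ and for $r$ of order $n$ (Theorem~\ref{th:sharp}). In the second case the example behaves like a source that holds a noisy copy of a solution to a system of equations with no solution.

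\subsection{Related work}

For functionals that depend only on the probabilities of the answers, continuity and the chain rule lead to Shannon entropy \cite{Fad,Lei}. Dependence on the events themselves is allowed in the mixed theory of information \cite{AD}, and the chain rule is treated as a cocycle condition in \cite{BB,Vig}. Our Lemma~\ref{l:potential} is a computation of that kind. Paszkiewicz and Sobieszek \cite{PS} classified the continuous functionals that are additive on independent partitions, and found the term (\ref{eq:PG}) there. Conditional entropies generally lack this additivity. Rubboli, Haapasalo and Tomamichel \cite{RHT} characterize conditional entropies as functions of a given joint law of two variables. In our problem the conditioning variable is not given, and its existence is the conclusion.

Down and Mediano \cite[Theorem 18]{DM} proved that the atoms of their logarithmic decomposition of Shannon entropy alternate in sign, and Li \cite{Li} extended the decomposition to general probability spaces. Their sign rule is the necessity part of Theorem~\ref{th:main}. We prove the converse and its quantitative forms. Particular mixtures of Shannon entropies have been used as anisotropic information costs in economics \cite{HW,WJ}. The description of an experiment by its law of posteriors is due to Blackwell \cite{Bla}. Hidden experiments have been identified from other kinds of data, namely preferences over menus and random choices \cite{DLST,Lu}.

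The idea that alternating differences reveal a hidden random object goes back to Hausdorff, Bernstein and Choquet \cite{Cho,BCR}. It also underlies Falmagne's theorem on random utility \cite{Fal} and Ressel's representations of homogeneous functions \cite{Res}. On a finite state space, L\'evy--Khinchin theory \cite{BCR} offers another route from our Lemmas~\ref{l:potential} and~\ref{l:overlap} to the exact representation. To obtain a bound at finite order, we instead compare sampling with and without replacement, following Diaconis and Freedman \cite{DF}. The last construction uses the unsatisfiable parity systems of Grigoriev and Schoenebeck \cite{Gri,Sch}.

\subsection{Outline}

Section~\ref{s:prelim} fixes notation and states two known results that we use. Section~\ref{s:sources} defines Bayesian sources and shows that their difficulties identify them. Section~\ref{s:difficulty} contains the postulates and the representation theorems. Section~\ref{s:sharp} proves the lower bounds. Section~\ref{s:examples} treats anisotropic, isotropic and quantum examples, and Section~\ref{s:conclusion} concludes.

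\section{Preliminaries}\label{s:prelim}

Let $\Theta$ be a standard Borel space of {\it states} with a probability measure $\pi$. We write $\mM(\Theta)$ for the set of probability measures on $\Theta$, and $\mu(f)$ for $\int f\,d\mu$. The {\it parameter space} is
\[
\Omega=\Theta\times[0,1],\qquad P=\pi\times\mathrm{Leb}.
\]
The second coordinate is a randomizing device. The {\it profile} of a Borel set $A\subseteq\Omega$ is the function $f_A(\theta)=\mathrm{Leb}\{t:(\theta,t)\in A\}$. Any nonnegative Borel functions with sum at most $1$ are the profiles of disjoint sets, obtained by stacking intervals over each state.

A {\it question on $A$}, where $P(A)>0$, is a finite Borel partition $\bC=\{C_1,\dots,C_r\}$ of $A$. Null cells are allowed. We say that $\bC$ has $r$ {\it answers}, the correct one being the index of the cell that contains the outcome. Unless $A$ is mentioned, $A=\Omega$. A question whose profiles are constant is called a {\it coin}.

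Logarithms are natural. Put $\eta(x)=-x\log x$, $H(p_1,\dots,p_r)=\sum_j\eta(p_j)$ and $H_2(x)=H(x,1-x)$. We shall use the series
\begin{equation}
\sum_{k\ge2}\frac{x^k}{k(k-1)}=x-\eta(1-x),\qquad 0\le x\le1,
\label{eq:series}
\end{equation}
and the notation $\Delta_f\Psi(x)=\Psi(x+f)-\Psi(x)$.

The first result we quote is Faddeev's theorem \cite{Fad}, in the form given in \cite[Theorem 2.5.1]{Lei}.

\medskip\noindent{\bf Fact 1.} A continuous real function $F$ of finite probability vectors that satisfies
$F((p_iq_{ij})_{i,j})=F(p)+\sum_ip_iF((q_{ij})_j)$ is a real multiple of $H$.

\medskip
The second is needed only in Section~\ref{s:sharp}. It is the Sherali--Adams consequence of the linear-degree lower bound for random parity equations \cite{Gri,Sch}; see also \cite{KMOW}.

\medskip\noindent{\bf Fact 2.} There is a constant $C_0$ such that, for every sufficiently large $K$, some system $\mE$ of at most $C_0K$ equations $y_{v_1}y_{v_2}y_{v_3}=\beta_e$, each in three distinct variables with values $\pm1$, has the following properties.
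\begin{enumerate}
\item[(i)] Every assignment violates at least a third of the equations.
\item[(ii)] Each set of at most $K$ variables carries a probability distribution on its assignments, supported on those that satisfy all equations within the set, and these distributions are consistent under taking marginals.
\end{enumerate}

\section{Bayesian sources}\label{s:sources}

An {\it experiment} is a signal $Y$ whose conditional law given $(\theta,t)$ depends only on $\theta$. A source that observes $Y$ forms a posterior $Z\in\mM(\Theta)$ and gives the cell $C_j$ the probability $Z(f_{C_j})$. Its average remaining uncertainty $H(\bC\mid Y)$ depends on the experiment only through the law of $Z$. We allow this law to be weighted.

\medskip\noindent{\bf Definition:} Let $w$ be a finite positive measure on $\mM(\Theta)$ whose barycenter $\bar w=\int Z\,dw(Z)$ is absolutely continuous with respect to $\pi$. The {\it Bayesian functional} of $w$ is
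\begin{equation}
G_w(A,\bC)=\frac1{P(A)}\int\Big[\sum_{j=1}^r\eta\big(Z(f_{C_j})\big)-\eta\big(Z(f_A)\big)\Big]\,dw(Z).
\label{eq:Gw}
\end{equation}
For $A=\Omega$ this is $G_w(\bC)=\int H\big(Z(f_{C_1}),\dots,Z(f_{C_r})\big)\,dw(Z)$.

\medskip
If $\bar w=\pi$, draw $Z$ from $w$ and then $\theta$ from $Z$. The signal $Y=Z$ is an experiment, and $G_w(\bC)=H(\bC\mid Y)$. If $\bar w=u\pi$ with $u\le1$, the same construction accounts for only part of the probability. On the remaining part, let the source learn the entire outcome $(\theta,t)$. Then $G_w$ is again its remaining entropy, and $u(\theta)$ is the probability that in state $\theta$ the source is not simply told the outcome. Any bounded $u$ can be brought to this form by a change of units.

\begin{lemma}\label{l:unique}
Let $w$ be a finite signed measure on $\mM(\Theta)$. If $\int H_2(Z(f))\,dw=0$ for every Borel $f:\Theta\to[0,1]$, then $w=0$.
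\end{lemma}

\noindent{\bf Proof:} Put $M_k=\int Z(f)^k\,dw$ and apply the hypothesis to $tf$ for $0<t<1$. By (\ref{eq:series}),
\[
0=-M_1\,t\log t+t\Big(M_1+\int\eta(Z(f))\,dw\Big)-\sum_{k\ge2}\frac{M_kt^k}{k(k-1)} .
\]
Dividing by $t\log t$ and letting $t\to0$ gives $M_1=0$. What remains is a power series, so $M_k=0$ for all $k\ge1$. The choice $f=1$ shows that $w$ has total mass zero. By polarization, $w$ annihilates every product $Z(f_1)\cdots Z(f_k)$. These products are bounded, are closed under multiplication, and generate the $\sigma$-algebra of $\mM(\Theta)$. The monotone class theorem gives $w=0$. \qed

\section{Question difficulty}\label{s:difficulty}

\subsection{Postulates}

A {\it difficulty functional} assigns a real number $G(A,\bC)$ to each question $\bC$ on each set $A$ of positive measure. In the notation of \cite{PG1} this is $G(A,\bC,P_A)$, where $P_A$ is the conditional measure. We write $G(\bC)$ for $G(\Omega,\bC)$, and we read $P(A)G(A,\cdot)$ as $0$ when $P(A)=0$.

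The first postulate says that the randomizing device has no content of its own.

\medskip\noindent{\bf Postulate K1} ({\it Neutral randomization}). $G(A,\bC)$ depends only on the joint law, under $P_A$, of the state and the correct answer. It is unchanged by reordering the cells or adding null cells.

\medskip
For instance, learning the result of a coin toss does not make it easier to name a fruit. The postulate makes no comparison between different states, so the source may be as anisotropic as one likes. The next two postulates correspond to Q3$'$ and Q2 of \cite{PG1}.

\medskip\noindent{\bf Postulate K2} ({\it Chain rule}). If $\tilde\bC$ refines the question $\bC$ on $A$ and induces the partition $\tilde\bC_{C_j}$ of $C_j$, then
\[
G(A,\tilde\bC)=G(A,\bC)+\sum_jP_A(C_j)\,G(C_j,\tilde\bC_{C_j}).
\]

\noindent{\bf Postulate K3} ({\it Continuity}). For each $r$, $G(\bC)$ is continuous with respect to the distance $\sum_{j=1}^rP(C_j\triangle C_j')$.

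\medskip
For the last postulate, take disjoint sets $A_1,\dots,A_k\subseteq A$ and consider the yes/no questions that ask whether each of them occurs. For $I\subseteq\{1,\dots,k\}$ put $A_I=\bigcup_{i\in I}A_i$. Asking the questions indexed by $I$ together gives the partition $\bC_I$ with cells $A_i$, $i\in I$, and $A\setminus A_I$. The {\it overlap} of the $k$ questions is
\[
J_A(A_1,\dots,A_k)=\sum_{I}(-1)^{|I|+1}G(A,\bC_I).
\]
The term $I=\emptyset$ vanishes, since K2 gives $G(A,\{A\})=0$. For $k=2$ this is the pseudoenergy overlap of \cite{PG1}. For Shannon entropy it is the co-information of the $k$ indicators. We call $G$ {\it $n$-alternating} if
\[
(-1)^kJ_A(A_1,\dots,A_k)\ge0
\]
for $2\le k\le n$, all $A$, and all disjoint $A_1,\dots,A_k\subseteq A$.

\medskip\noindent{\bf Postulate K4} ({\it Alternation}). $G$ is $n$-alternating for every $n$.

\medskip
For $k=2$, this says that being told whether the fruit is a plum does not, on average, make it harder to say whether it is a cherry. For $k=3$, it says that this help is on average at least as large once it is known whether the fruit is a fig.

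\subsection{Pseudotemperature and potential}

Suppose that $G$ satisfies K1--K3. For a question on $A$ whose cells have profiles $f_1,\dots,f_r$, put
\[
g(f_1,\dots,f_r)=P(A)\,G(A,\bC).
\]
By K1, $g$ is well defined, symmetric and positively homogeneous of degree one. It therefore extends to all tuples of bounded nonnegative Borel functions. Postulate K2 becomes
\begin{equation}
g\big((f_{ij})_{i,j}\big)=g\Big(\big({\textstyle\sum_j}f_{ij}\big)_i\Big)+\sum_ig\big((f_{ij})_j\big).
\label{eq:group}
\end{equation}
If $f=\sum_jf_j\le1$, then $g(f_1,\dots,f_r)=g(f_1,\dots,f_r,1-f)-g(f,1-f)$. Thus $G$ is determined by its values on $\Omega$. By K3, $g$ is also continuous in $L^1(\pi)$ on uniformly bounded sets.

\begin{lemma}\label{l:potential}
Let $G$ satisfy K1--K3.
\begin{enumerate}
\item[(a)] There is a unique $u\in L^1(\pi)$ such that, with $U(f)=\pi(uf)$, one has $g(t_1f,\dots,t_rf)=U(f)H(t)$ for every bounded $f\ge0$ and every probability vector $t$.
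\item[(b)] If $\Theta$ is finite, there is a continuous function $\Psi$ on $\bR_+^\Theta$ with $\Psi(0)=0$ such that
\begin{align}
g(f_1,\dots,f_r)&=\Psi\Big(\sum_jf_j\Big)-\sum_j\Psi(f_j),\label{eq:cob}\\
\Psi(tx)&=t\Psi(x)+U(x)\,t\log t\qquad(t>0).\label{eq:scale}
\end{align}
\end{enumerate}
Conversely, if $\Theta$ is finite and $\pi$ has full support, every continuous $\Psi$ that satisfies (\ref{eq:scale}) with a linear $U$ defines through (\ref{eq:cob}) a functional satisfying K1--K3.
\end{lemma}

\noindent{\bf Proof:} (a) For fixed $f$, Fact~1 applies to $t\mapsto g(t_1f,\dots,t_rf)$ and gives a constant $U(f)$. Grouping the arguments of $g(f/2,f/2,f'/2,f'/2)$ in two ways, we obtain
\[
g(f,f')+\big(U(f)+U(f')\big)\log2=U(f+f')\log2+g(f,f').
\]
So $U$ is additive. It is continuous because $U(f)\log 2=g(f/2,f/2)$. Hence $B\mapsto U(1_B)$ is a finite signed measure that vanishes on $\pi$-null sets. Let $u$ be its density. Additivity and continuity give $U(f)=\pi(uf)$ for all bounded $f\ge0$.

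(b) Write $1_s$ for the indicator of the state $s$ and put
\[
\Psi(x)=g\big((x_s1_s)_{s\in\Theta}\big)+\sum_sU(1_s)\,x_s\log x_s .
\]
This function is continuous and satisfies (\ref{eq:scale}). Let $f=\sum_jf_j$, and group the array $(f_j(s)1_s)_{j,s}$ first by $j$ and then by $s$. By (\ref{eq:group}) and (a),
\[
g(f_1,\dots,f_r)+\sum_jg\big((f_j(s)1_s)_s\big)=g\big((f(s)1_s)_s\big)+\sum_sU(1_s)\Big[\sum_j\eta(f_j(s))-\eta(f(s))\Big].
\]
This is (\ref{eq:cob}). For the converse, the right side of (\ref{eq:cob}) is continuous, symmetric and homogeneous of degree one, and it satisfies (\ref{eq:group}). \qed

\medskip
We call $u$ the {\it pseudotemperature} of $G$. It agrees with the function in (\ref{eq:PG}) when the latter depends only on the state. We call $\Psi$ a {\it potential}, put $\tau=U(1)$, and say that $G$ is {\it normalized} if $\tau=1$.

\begin{lemma}\label{l:overlap}
Let $G$ satisfy K1--K3.
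\begin{enumerate}
\item[(a)] For $k\ge2$ and disjoint $A_1,\dots,A_k\subseteq A$,
\[
P(A)J_A(A_1,\dots,A_k)=J_\Omega(A_1,\dots,A_k)-J_\Omega(A_1,\dots,A_k,\Omega\setminus A).
\]
\item[(b)] If $\Theta$ is finite, $G$ is $n$-alternating if and only if
\begin{equation}
(-1)^k\Delta_{f_1}\cdots\Delta_{f_k}\Psi(x)\ge0\qquad\text{for all }x,f_1,\dots,f_k\in\bR_+^\Theta
\label{eq:alt}
\end{equation}
for $2\le k\le n$.
\end{enumerate}
Moreover, Shannon entropy under any probability measure on $\Omega$ has alternating overlaps of all orders, and every Bayesian functional satisfies K1--K4.
\end{lemma}

\noindent{\bf Proof:} Suppose that a set function $\psi$ satisfies $P(B)G(B,\bC)=\psi(B)-\sum_j\psi(C_j)$ within the finite algebra generated by $A,A_1,\dots,A_k$. Such a function exists: by K2 one may take $P(B)$ times the difficulty of the partition of $B$ into atoms. For $k\ge2$ the terms $\psi(A)$ and $\psi(A_i)$ cancel in the definition of the overlap, which leaves
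\begin{equation}
P(A)J_A(A_1,\dots,A_k)=\sum_I(-1)^{|I|}\psi(A\setminus A_I).
\label{eq:Jpsi}
\end{equation}
Apply this to the $k+1$ sets in (a), and split the sum according to whether $I$ contains the last index. This proves (a).

For (b), take $\psi(B)=\Psi(f_B)$. The right side of (\ref{eq:Jpsi}) is then $\Delta_{f_1}\cdots\Delta_{f_k}\Psi(x)$, where $f_i=f_{A_i}$ and $x=f_A-\sum_if_i$. Every tuple with $x+\sum_if_i\le1$ arises in this way. By (\ref{eq:scale}), differences of order at least two are homogeneous of degree one, so this restriction can be dropped.

For Shannon entropy under a measure $Q$, the same cancellation holds with $\psi(B)=-\eta(Q(B))$. The sum (\ref{eq:Jpsi}) is then a $k$th difference of $x\log x$, whose $k$th derivative is $(-1)^k(k-2)!\,x^{1-k}$. Taking $Q=Z\times\mathrm{Leb}$ and integrating over $w$ gives K4 for $G_w$.

The integrand in (\ref{eq:Gw}) is homogeneous of degree one in the profiles, and $\bar w\ll\pi$. This gives K1, and K2 follows by telescoping. Finally, profiles that converge in $L^1(\pi)$ converge in $L^1(\bar w)$. The variables $Z(f_{C_j})$ then converge in $L^1(w)$, which gives K3. \qed

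\medskip
If $\Psi$ is continuous on $\bR^\Theta_+$ and smooth in its interior, condition (\ref{eq:alt}) says that all partial derivatives of order $k$ have sign $(-1)^k$.

\subsection{The representation theorems}

\begin{theorem}\label{th:finite}
Let $n\ge2$, and let $G$ satisfy K1--K3 and be $(n+1)$-alternating. Then $u\ge0$, and there is a Bayesian functional $G_w$ with $\bar w=u\pi$ such that
\[
|G(\bC)-G_w(\bC)|\le\frac{2r\tau}{n}
\]
for every $r$ and every question $\bC$ on $\Omega$ with $r$ answers.
\end{theorem}

\noindent{\bf Proof:} If $A=A_1\cup A_2$, then $J_A(A_1,A_2)=G(A,\{A_1,A_2\})$. Hence $g(f/2,f/2)\ge0$ for all $f$, and $u\ge0$.

\medskip
{\it Step 1: a finite state space and a smooth potential.} Let $\Psi$ be continuous on $\bR_+^\Theta$ and smooth in the interior, and let it satisfy (\ref{eq:scale}) and also (\ref{eq:alt}) for $2\le k\le n+1$. Define $m_1(s)=U(1_s)$ and
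\[
m_k(s_1,\dots,s_k)=\frac{(-1)^k}{(k-2)!}\,\partial_{s_1}\cdots\partial_{s_k}\Psi(1),\qquad2\le k\le n .
\]
Each $m_k$ is a symmetric positive measure on $\Theta^k$. Differentiating (\ref{eq:scale}) at $t=1$ gives
\begin{equation}
\sum_sx_s\partial_s\Psi(x)=\Psi(x)+U(x).
\label{eq:euler}
\end{equation}
Applying $\partial_{s_1}\cdots\partial_{s_k}$ at $x=1$, we find that
\[
\sum_sm_{k+1}(s_1,\dots,s_k,s)=m_k(s_1,\dots,s_k),\qquad 1\le k<n.
\]
So all the $m_k$ are marginals of $m_n$, and all have mass $\tau$. Let $w$ be the image of $m_n$ under the map
\[
(s_1,\dots,s_n)\mapsto Z=\frac1n\sum_{i=1}^n\delta_{s_i}.
\]
Its barycenter is $m_1=u\pi$.

For $h\in[0,1]^\Theta$ put
\[
\phi(h)=\Psi(1-h)-\Psi(1)+\sum_sh_s\partial_s\Psi(1),\qquad
\phi_w(h)=\int\sum_{k\ge2}\frac{Z(h)^k}{k(k-1)}\,dw .
\]
Let $\bC$ have profiles $f_j$, and set $h_j=1-f_j$, so that $\sum_jh_j=r-1$. From (\ref{eq:cob}), (\ref{eq:euler}) and (\ref{eq:series}) we obtain
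\begin{equation}
G(\bC)=(r-1)\tau-\sum_j\phi(h_j),\qquad G_w(\bC)=(r-1)\tau-\sum_j\phi_w(h_j).
\label{eq:Gphi}
\end{equation}
It is therefore enough to prove that $|\phi-\phi_w|\le2\tau/n$.

Taylor's formula at $h=0$ reads
\[
\phi(h)=\sum_{k=2}^n\frac{m_k(h^{\otimes k})}{k(k-1)}+R(h).
\]
The function $\partial_sR$ is the remainder after degree $n-1$ in the expansion of $-(\partial_s\Psi)(1-h)$. For $h\in[0,1)^\Theta$ it equals
\[
\frac{(-1)^{n+1}}{(n-1)!}\int_0^1(1-t)^{n-1}\,D^{n+1}\Psi(1-th)[1_s,h,\dots,h]\,dt,
\]
which is nonnegative. Thus $R$ increases in every coordinate, on the closed cube as well by continuity. Now $R(0)=0$, and $\phi(1)=\tau$ by (\ref{eq:euler}). It follows that
\begin{equation}
0\le R(h)\le R(1)=\tau-\sum_{k=2}^n\frac{\tau}{k(k-1)}=\frac\tau n .
\label{eq:R}
\end{equation}
The terms of $\phi_w(h)$ with $k>n$ likewise have a sum in $[0,\tau/n]$.

It remains to compare the terms with $k\le n$. Fix $(s_1,\dots,s_n)$. Let $E_k$ be the mean of $\prod_{i\in I}h(s_i)$ over the $k$-element subsets $I$ of $\{1,\dots,n\}$, and let $x=E_1=Z(h)$. By symmetry, $m_k(h^{\otimes k})=\int E_k\,dm_n$. The numbers $E_k$ are nonincreasing in $k$, and $d_k=x^k-E_k\ge0$ by Maclaurin's inequality. A further uniformly chosen index lies outside $I$ with probability $1-k/n$, so
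\[
xE_k\le\Big(1-\frac kn\Big)E_{k+1}+\frac knE_k .
\]
Consequently $d_{k+1}=xd_k+xE_k-E_{k+1}\le d_k+\frac kn(E_k-E_{k+1})$, with $d_1=0$. Summing gives
\begin{equation}
0\le\sum_{k=2}^n\frac{d_k}{k(k-1)}\le\sum_{i=1}^{n-1}\frac in(E_i-E_{i+1})\sum_{k>i}\frac1{k(k-1)}=\frac{E_1-E_n}{n}\le\frac1n .
\label{eq:d}
\end{equation}
Integrating (\ref{eq:d}) against $m_n$ and using (\ref{eq:R}), we get $-\tau/n\le\phi_w-\phi\le2\tau/n$, as required.

\medskip
{\it Step 2: a finite state space and any potential.} Let $\xi_s$, $s\in\Theta$, be independent random variables of mean one, with smooth densities supported in $[1-\delta,1+\delta]$, where $\delta<1$. Put $\Psi^\delta(x)=\mathbb E\,\Psi((\xi_sx_s)_s)$. This function is continuous, and it is smooth in the interior because it is a convolution in logarithmic coordinates. It satisfies (\ref{eq:alt}), and it satisfies (\ref{eq:scale}) with the same $U$. Step~1 gives measures $w^\delta$ with barycenter $u\pi$ on one fixed finite set of empirical distributions. Since $\Psi^\delta\to\Psi$ pointwise as $\delta\to0$, any limit point of the $w^\delta$ has the required properties.

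\medskip
{\it Step 3: a general state space.} We may regard $\Theta$ as a Borel subset of $X=\{0,1\}^{\mathbb N}$. Restricting $G$ to profiles that depend on the first $\ell$ digits gives an $(n+1)$-alternating functional on the state space $\{0,1\}^\ell$. Let $w_\ell$ be the measure supplied by Step~2. Padding with zeros, regard it as a measure of mass $\tau$ on the compact metrizable space $\mM(X)$. Let $w$ be a weak limit point of the $w_\ell$.

If $f$ depends on finitely many digits, the map $Z\mapsto Z(f)$ is continuous. Hence $\bar w(f)=U(f)$ for such $f$, and so $\bar w=u\pi$. In particular, $w$-almost every $Z$ is carried by $\Theta$. For the same reason, the required bound holds for questions whose profiles depend on finitely many digits. The profiles of any question are the $L^1(\pi)$ limits of their conditional expectations given the first $\ell$ digits. Both $G$ and $G_w$ are continuous, so the bound holds for all questions. \qed

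\medskip
We can now prove the main result.

\begin{theorem}\label{th:main}
Let $G$ satisfy K1--K3. Then K4 is equivalent to each of the following statements.
\begin{enumerate}
\item[(a)] $(-1)^kJ_\Omega(A_1,\dots,A_k)\ge0$ for all $k\ge2$ and all disjoint $A_1,\dots,A_k\subseteq\Omega$.
\item[(b)] $G$ is a Bayesian functional $G_w$.
\item[(c)] $\sum_ic_iG(\bC_i)\ge0$ whenever the questions $\bC_1,\dots,\bC_m$ on $\Omega$ and the real numbers $c_i$ are such that the same inequality holds for Shannon entropy under every probability measure on $\Omega$.
\item[(d)] On questions on $\Omega$, $G$ is the pointwise infimum of a nonempty family of Bayesian functionals.
\end{enumerate}
The measure $w$ in (b) is unique. It is determined by the difficulties of the yes/no questions on $\Omega$, and $\bar w=u\pi$.
\end{theorem}

\noindent{\bf Proof:} Lemma~\ref{l:overlap}(a) shows that (a) is equivalent to K4.

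Assume K4, and let $w_n$ be the measures given by Theorem~\ref{th:finite}. They all have barycenter $u\pi$. As in Step~3, take a weak limit point $w$ on $\mM(X)$. Then $\bar w=u\pi$, and $G=G_w$ on questions whose profiles depend on finitely many digits. The equality extends to all questions on $\Omega$ by continuity, and to questions on subsets by K2. This proves (b). Uniqueness follows from Lemma~\ref{l:unique}.

Statement (b) implies (c) by integration over $w$. Statement (c) implies (a) because Shannon entropy has alternating overlaps. Clearly (b) implies (d).

Assume (d), and take questions $\bC_1,\dots,\bC_m$ with profiles $f_{ij}$. Let $\bT$ be a coin with $m$ equally likely outcomes. Let $\bC^*$ be a question with profiles $f_{ij}/m$, which amounts to tossing $\bT$ and asking $\bC_i$ on outcome $i$. Every functional $G'$ satisfying K1 and K2 has
\[
G'(\bC^*)=G'(\bT)+\frac1m\sum_iG'(\bC_i).
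\]
Choose $G_w$ in the family with $G_w(\bC^*)\le G(\bC^*)+\epsilon$. Since $G_w\ge G$ on $\bT$ and on each $\bC_i$, we get $0\le G_w(\bC_i)-G(\bC_i)\le m\epsilon$ for all $i$. Each $G_w$ satisfies (c) and $\epsilon$ is arbitrary, so $G$ satisfies (c). \qed

\medskip
Statement (c) shows that, given K1--K3, the alternation inequalities imply all linear entropy inequalities, including the non-Shannon ones such as that of \cite{ZY}. Statement (d) gives an operational reason for K4. Suppose that a source can choose among several observations after hearing the question, and that difficulty is the least entropy it can be left with. If this difficulty obeys K1--K3, then it obeys K4, and a single measure $w$ accounts for all questions.

The theorem connects difficulty with accuracy and with loss.

\begin{corollary}\label{c:loss}
Let $G$ satisfy K1--K4 with $u\equiv1$. Then there is an experiment $Y$ with $G(\bC)=H(\bC\mid Y)$ for all $\bC$, and every such experiment has the same law $w$ of posteriors. For finitely many actions with bounded Borel losses $L_a(\theta)$, the least expected loss given $Y$ is $\int\min_aZ(L_a)\,dw$, and so it is determined by the yes/no difficulties. The least error probability $\epsilon$ for a question with $r\ge2$ answers satisfies
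\[
-\log(1-\epsilon)\le G(\bC)\le H_2(\epsilon)+\epsilon\log(r-1).
\]
\end{corollary}

\noindent{\bf Proof:} Since $\bar w=\pi$, the experiment exists by Section~\ref{s:sources}. Its law of posteriors is unique by Lemma~\ref{l:unique}. The optimal action minimizes the posterior expected loss. The first inequality follows from $H(p)\ge-\log\max_jp_j$ and Jensen's inequality. The second is Fano's inequality. \qed

\medskip
It also identifies the functions of the input law that are mutual informations.

\begin{corollary}\label{c:MI}
Let $\Theta$ be finite and write $|x|=\sum_sx_s$. A continuous function $F$ on $\mM(\Theta)$ is the mutual information of some channel, with an arbitrary output alphabet, if and only if $F$ vanishes at the point masses and
\[
\Phi(x)=|x|\log|x|-|x|\,F(x/|x|),\qquad\Phi(0)=0,
\]
satisfies (\ref{eq:alt}) in place of $\Psi$ for all $k\ge2$.
\end{corollary}

\noindent{\bf Proof:} Mutual information vanishes at point masses, so we may assume that $F$ does. Let $\pi$ be uniform. The potential $\Psi(f)=\Phi(f/|\Theta|)$ defines a functional $G$ with $u\equiv1$. If the state has law $p$ under $P_A$, the question on $A$ that asks for the state has difficulty $H(p)-F(p)$. By the proof of Lemma~\ref{l:potential}(b), these values and $u$ determine $G$. Hence $F$ is the mutual information of a channel with output $Y$ exactly when $G=H(\,\cdot\mid Y)$. Now apply Lemma~\ref{l:overlap}(b) and Theorem~\ref{th:main}. \qed

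\section{Limits of finite-order alternation}\label{s:sharp}

Theorem~\ref{th:finite} shows that overlaps up to order $n$ control the questions with $o(n)$ answers. We now show that the rate for yes/no questions and this range of $r$ are both best possible.

\begin{theorem}\label{th:sharp}
There are absolute constants $c,C>0$ such that the following hold for every $n\ge2$.
\begin{enumerate}
\item[(a)] On two states there is a normalized $n$-alternating functional, satisfying K1--K3, that differs from every Bayesian functional by at least $1/(8n)$ on some yes/no question.
\item[(b)] On some finite state space there is a normalized $n$-alternating functional, satisfying K1--K3, that differs from every Bayesian functional by at least $c$ on some question with at most $Cn$ answers.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} Throughout, $|w|$ denotes the total mass of $w$.

(a) Let $\pi$ be uniform on two states, and put
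\[
\Psi(x_1,x_2)=\frac1{2n}\int_0^\infty\Big[(1-tx_1)_+^n(1-tx_2)_+^n-1+nt(x_1+x_2)1_{\{t\le1\}}\Big]\frac{dt}{t^2}.
\]
This function is continuous. A change of variable gives (\ref{eq:scale}) with $U(x)=(x_1+x_2)/2$, so $\tau=1$. The differences of order $k$ of $(1-tx)_+^n$ have sign $(-1)^k$ for $0\le k\le n$. By the Leibniz rule for differences, the same is true of the product in the integrand. The other terms are affine in $x$. Thus the resulting functional $G$ is $n$-alternating.

Let $\bC$ ask for the state. Integration by parts gives
\[
G(\bC)=\frac1{2n}\int_0^\infty\big(1-(1-t)_+^n\big)^2\frac{dt}{t^2}
=\int_0^1s^{n-1}\frac{1-s^n}{1-s}\,ds=\sum_{k=n}^{2n-1}\frac1k\ge\log2+\frac1{4n}.
\]
The last step is the trapezoid bound for $\int_n^{2n}dx/x$. A fair coin $\bT$ has $G(\bT)=\log2$. Every Bayesian functional, however, has $G_w(\bC)\le|w|\log2=G_w(\bT)$. So one of the two errors is at least $1/(8n)$.

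\medskip
(b) We may assume that $n$ exceeds any fixed absolute constant, since an example for a larger $n$ also serves for a smaller one after $C$ is adjusted. We construct an example with $\tau=3/4$, which can then be rescaled.

\medskip
{\it Construction.} Take $K=12n$ and a system $\mE$ as in Fact~2. Let $N=|\mE|$, let $\deg v$ be the number of equations containing the variable $v$, and discard the variables of degree zero. The local distributions define a linear functional $\pE$ on the span of the functions of $y$ that depend on at most $K$ variables. On each such function, $\pE$ is a true expectation.

The states are the pairs $(v,\sigma)$ with $\sigma=\pm1$, and $\pi(v,\sigma)=\deg v/(6N)$. For an assignment $y$, put $b(v,\sigma)=1/2$ if $y_v\ne\sigma$, and $b(v,\sigma)=0$ otherwise. For a nonzero $f\in\bR_+^\Theta$ write $p=\pi(f)$, $B=\pi(bf)$ and $z=B/p\in[0,1/2]$. A source that weights the states by $1-b$ has the potential
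\begin{equation}
(p-B)\log(p-B)=(p-B)\log p-B+p\sum_{k\ge2}\frac{z^k}{k(k-1)} .
\label{eq:Psiy}
\end{equation}
Truncate the series at $k=K$, apply $\pE$, and call the result $\Psi(f)$. This makes sense because $z^k$ is a combination of functions of at most $k$ variables. With $\Psi(0)=0$, the function $\Psi$ is continuous and satisfies (\ref{eq:scale}) with $U(f)=\pE(p-B)$. Let $G$ be its functional. If $f$ does not depend on $\sigma$, then $B=p/4$ for every $y$. For such $f$ we have
\begin{equation}
\Psi(f)=\tfrac34\,p\log p+\kappa p
\label{eq:sym}
\end{equation}
with a constant $\kappa$. In particular, $\tau=3/4$.

\medskip
{\it The functional is $n$-alternating.} For $2\le j\le n$, applying $(-1)^j\partial_{s_1}\cdots\partial_{s_j}$ to (\ref{eq:Psiy}) gives the positive factor $(j-2)!\,p^{1-j}\prod_i\pi(s_i)$ times
\begin{equation}
\prod_{i=1}^j\big(1-b(s_i)\big)\sum_{l\ge0}\binom{l+j-2}{l}z^l .
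\label{eq:der}
\end{equation}
Differentiation in $f$ preserves the degree in $b$. For the truncated series we must therefore keep exactly the terms of (\ref{eq:der}) of degree at most $K$ in $b$.

The summands with $l\le K-j$ are kept whole. Each is a nonnegative combination of nonnegative functions of at most $K$ variables, so its $\pE$-value is nonnegative. The summand $l=0$ contributes at least $2^{-n}$.

The remaining terms have $K-n<l\le K$. A product of $i\le K$ values of $b$ has $\pE$-value in $[0,2^{-i}]$, and $z$ is a convex combination of values of $b$. The total contribution of these terms is thus at most
\[
n\Big(\frac32\Big)^n\binom{K+n}{n}2^{\,n-K}\le2^{-n}\,n\Big(\frac{78e}{4096}\Big)^n<2^{-n}
\]
in absolute value, where we used $\binom{13n}{n}\le(13e)^n$. So all derivatives of orders $2,\dots,n$ have the required signs.

\medskip
{\it A test for one equation.} Let $S=\{1,2,3\}\times\{\pm1\}$. The {\it rounding} of $\mu\in\mM(S)$ is the assignment whose $i$th value is $+1$ if $\mu(i,+1)\ge\mu(i,-1)$, and $-1$ otherwise. For $y\in\{\pm1\}^3$, let $\mu_y(i,\sigma)$ be $2/9$ if $\sigma=y_i$, and $1/9$ otherwise. All measures near $\mu_y$ round to $y$. Hence, for $\beta=\pm1$, there is a continuous function $\chi_\beta:\mM(S)\to[0,1]$ that vanishes at the four points $\mu_y$ with $y_1y_2y_3=\beta$ and equals $1$ wherever the rounding has product $-\beta$.

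By Lemma~\ref{l:unique} and the Hahn--Banach theorem, the functions $\mu\mapsto H_2(\mu(q))$, with $q:S\to[0,1]$, span a dense subspace of $C(\mM(S))$. Fix finite sums
\[
\tilde\chi_\beta(\mu)=\sum_lc_{\beta l}H_2\big(\mu(q_{\beta l})\big)\qquad\text{with}\qquad|\tilde\chi_\beta-\chi_\beta|\le\frac1{20}.
\]
The number $L=\sum_{\beta,l}|c_{\beta l}|$ is an absolute constant.

For $e\in\mE$, let $f_e(v,\sigma)=1/\deg v$ if $v$ occurs in $e$, and $f_e(v,\sigma)=0$ otherwise. These profiles sum to $1$ and have $\pi(f_e)=1/N$. Let $\bD$ be the corresponding question. Identify the six states of each equation with $S$. Let $\bD_{\beta l}$ be obtained from $\bD$ by splitting every cell with $\beta_e=\beta$ into two parts, with profiles $f_eq_{\beta l}$ and $f_e(1-q_{\beta l})$. For any functional $G'$ put
\[
\Lambda(G')=\sum_{\beta,l}c_{\beta l}\big[G'(\bD_{\beta l})-G'(\bD)\big].
\]

\medskip
{\it The value of the test on $G$.} The quantity $g(f_eq,f_e(1-q))$ involves only the three variables of $e$. On these, $\pE$ is an expectation over satisfying assignments. The omitted tail of (\ref{eq:Psiy}) lies in $[0,2^{-K}p]$. So this quantity is within $2^{-K}/N$ of $\frac3{4N}\,\pE H_2(\mu_y(q))$. Summing over the equations, we obtain
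\begin{equation}
\Lambda(G)\le\frac34\cdot\frac1{20}+L2^{-K}.
\label{eq:LG}
\end{equation}

\medskip
{\it The value of the test on a Bayesian functional.} Suppose that $|G-G_w|\le\delta$ on all questions with at most $2N$ answers. A fair coin gives $\big||w|-3/4\big|\le\delta/\log2$. Let $\bT$ be a coin with $N$ equally likely outcomes. By (\ref{eq:sym}), $G(\bT)=G(\bD)=\frac34\log N$. Therefore
\[
\int\Big[\log N-H\big((Z(f_e))_e\big)\Big]\,dw=G_w(\bT)-G_w(\bD)\le2\delta .
\]
Let $V(Z)$ be the total variation distance between $(Z(f_e))_e$ and the uniform law on $\mE$. The inequalities of Pinsker and Cauchy--Schwarz give $\int V\,dw\le\sqrt{|w|\delta}$.

Round $Z$ to a global assignment by setting $y_v=+1$ exactly when $Z(v,+1)\ge Z(v,-1)$. When $Z(f_e)>0$, the measure $Z_e=f_eZ/Z(f_e)\in\mM(S)$ rounds to the restriction of this assignment to $e$. By Fact~2(i), the violated equations have total weight $\sum Z(f_e)\ge1/3-V(Z)$. It follows that
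\begin{equation}
\Lambda(G_w)=\int\sum_eZ(f_e)\,\tilde\chi_{\beta_e}(Z_e)\,dw\ge\Big(\frac13-\frac1{20}\Big)|w|-\sqrt{|w|\delta}.
\label{eq:LW}
\end{equation}

Finally, $|\Lambda(G)-\Lambda(G_w)|\le2L\delta$. For large $n$, the bound (\ref{eq:LG}) is at most $4/80$. As $\delta\to0$, the bound (\ref{eq:LW}) tends to $17/80$, uniformly in $n$ and $w$. Hence $\delta$ exceeds an absolute positive constant. Since $2N\le24C_0n$, this proves (b). \qed

\section{Examples}\label{s:examples}

{\it Anisotropic sources.} Take the eight equally likely fruits of \cite{PG1}: apples and pears that are green, yellow or red, and peaches that are yellow or red. A source that sees the color and nothing else is Bayesian, with $u\equiv1$. The question about color has difficulty $0$, and the question about kind has difficulty $\frac14\log2+\frac34\log3$. Formula (\ref{eq:PG}) with the same pseudotemperature gives the two questions equal difficulty.

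In general, (\ref{eq:series}) expands a Bayesian functional in the moment tensors $M_k=\int Z^{\otimes k}\,dw$:
\[
G_w(\bC)=(r-1)\tau-\sum_{k\ge2}\frac1{k(k-1)}\sum_{j=1}^rM_k\big((1-f_{C_j})^{\otimes k}\big).
\]
The first tensor is $M_1=u\pi$. A source that observes a Euclidean state with additive Gaussian noise is specified by one tensor of rank two, the noise covariance. No finite list $M_1,\dots,M_k$ is sufficient for all sources, even on two states. Indeed, distinct measures on $[0,1]$ can share any finite number of moments, and by Lemma~\ref{l:unique} their difficulties differ.

\medskip
{\it The isotropic functional.} Let $\Theta$ be finite, let $\pi$ have full support, and let $u\ge0$ be a nonzero function of the state. The functional (\ref{eq:PG}) has the potential $\Psi(x)=U(x)\log\pi(x)$, so it satisfies K1--K3. For $k\ge2$,
\[
(-1)^k\partial_{s_1}\cdots\partial_{s_k}\Psi(x)=\frac{(k-2)!\prod_i\pi(s_i)}{\pi(x)^{k-1}}\Big[\sum_{i=1}^ku(s_i)-(k-1)\frac{U(x)}{\pi(x)}\Big].
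\]
The infimum of the bracket is $k\min u-(k-1)\max u$. The functional is therefore $n$-alternating exactly when
\[
\min u\ge\Big(1-\frac1n\Big)\max u .
\]
This shows that each order of alternation is strictly stronger than the one before. It also shows that (\ref{eq:PG}) is Bayesian only when $u$ is constant. The fruit example of \cite{PG1} has $\min u/\max u=1/2$, so it passes at order two and fails at order three.

The discrepancy has a simple form. Let $Q=u\pi/\tau$. Then (\ref{eq:PG}) exceeds the Bayesian functional of $w=\tau\delta_Q$ by $\tau$ times the relative entropy of the law of the answer under $Q$ with respect to its law under $\pi$.

\medskip
{\it A quantum source.} Suppose that in state $s$ the source holds a quantum system with density matrix $\rho_s$. Put $\rho(x)=\sum_s\pi(s)x_s\rho_s$ and $\Psi(x)=\operatorname{tr}\rho(x)\log\rho(x)$. The resulting functional is the conditional von Neumann entropy of the answer given the system. It satisfies K1--K3 with $u\equiv1$. By strong subadditivity \cite{LR}, any two questions have nonnegative overlap, whether or not they concern exclusive events.

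Now take three equally likely states, and let the $\rho_s$ be the projections onto the lines in $\bR^2$ at angles $0^\circ$, $60^\circ$ and $120^\circ$. Then $\rho(1)$ is half the identity, and $\operatorname{tr}\rho_1\rho_2\rho_3=-1/8$. The cubic term of $\Psi(1+x)$ is $-\frac23\operatorname{tr}\rho(x)^3$, which gives
\[
\partial_1\partial_2\partial_3\Psi(1)=\frac1{54}>0 .
\]
The functional is not $3$-alternating, so no classical experiment reproduces its difficulties. In particular, K4 cannot be replaced in Theorem~\ref{th:main} by the nonnegativity of all pairwise overlaps.

\section{Conclusion}\label{s:conclusion}

For difficulty functionals on randomized questions that satisfy neutrality, the chain rule and continuity, the alternation of overlaps is exactly the condition for being a mixture of Shannon entropies. The knowledge structure of such a source is a unique measure on beliefs. The pseudotemperature describes its first moment, and directional knowledge is carried by the higher moments. At unit pseudotemperature this measure is the law of posteriors of an experiment. The difficulties of yes/no questions then fix both the best accuracy of answers and the value of the source for decisions.

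Overlaps up to order $n$ guarantee an approximate representation on questions with $o(n)$ answers, and in general they do not do so on questions with $O(n)$ answers. We have not determined the optimal error between the cases $r=2$ and $r\asymp n$. The quantum example raises a second problem, that of finding the inequalities which characterize sources with quantum side information.

\begin{thebibliography}{99}

\bibitem{PG1} E. Perevalov and D. Grace, Towards the full information chain theory: question difficulty, arXiv:1212.2693.

\bibitem{PG2} E. Perevalov and D. Grace, Towards the full information chain theory: answer depth and source models, arXiv:1212.2696.

\bibitem{PG3} E. Perevalov and D. Grace, Towards the full information chain theory: expected loss and information relevance, arXiv:1301.2020.

\bibitem{Fad} D. K. Faddeev, On the concept of entropy of a finite probabilistic scheme, Uspekhi Mat. Nauk {\bf 11} (1956), 227--231.

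\bibitem{Lei} T. Leinster, {\it Entropy and Diversity: The Axiomatic Approach}, Cambridge University Press, 2021.

\bibitem{AD} J. Acz\'el and Z. Dar\'oczy, A mixed theory of information I, RAIRO Inform. Th\'eor. {\bf 12} (1978), 149--155.

\bibitem{BB} P. Baudot and D. Bennequin, The homological nature of entropy, Entropy {\bf 17} (2015), 3253--3318.

\bibitem{Vig} J. P. Vigneaux, Information structures and their cohomology, arXiv:1709.07807.

\bibitem{PS} A. Paszkiewicz and T. Sobieszek, Additive entropies of partitions, arXiv:1202.4591.

\bibitem{RHT} R. Rubboli, E. Haapasalo and M. Tomamichel, A complete characterisation of conditional entropies, arXiv:2601.23213.

\bibitem{DM} K. J. A. Down and P. A. M. Mediano, A logarithmic decomposition and a signed measure space for entropy, arXiv:2409.03732.

\bibitem{Li} C. T. Li, A Poisson decomposition for information and the information-event diagram, arXiv:2307.07506.

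\bibitem{HW} B. H\'ebert and M. Woodford, Neighborhood-based information costs, Amer. Econ. Rev. {\bf 111} (2021), 3225--3255.

\bibitem{WJ} D. Walker-Jones, Rational inattention with multiple attributes, J. Econ. Theory {\bf 212} (2023), 105688.

\bibitem{Bla} D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. {\bf 24} (1953), 265--272.

\bibitem{DLST} D. Dillenberger, J. S. Lleras, P. Sadowski and N. Takeoka, A theory of subjective learning, J. Econ. Theory {\bf 153} (2014), 287--312.

\bibitem{Lu} J. Lu, Random choice and private information, Econometrica {\bf 84} (2016), 1983--2027.

\bibitem{Cho} G. Choquet, Theory of capacities, Ann. Inst. Fourier {\bf 5} (1954), 131--295.

\bibitem{BCR} C. Berg, J. P. R. Christensen and P. Ressel, {\it Harmonic Analysis on Semigroups}, Springer, 1984.

\bibitem{Fal} J.-C. Falmagne, A representation theorem for finite random scale systems, J. Math. Psych. {\bf 18} (1978), 52--72.

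\bibitem{Res} P. Ressel, Homogeneous distributions---and a spectral representation of classical mean values and stable tail dependence functions, J. Multivariate Anal. {\bf 117} (2013), 246--256.

\bibitem{DF} P. Diaconis and D. Freedman, Finite exchangeable sequences, Ann. Probab. {\bf 8} (1980), 745--764.

\bibitem{Gri} D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. {\bf 259} (2001), 613--622.

\bibitem{Sch} G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, Proc. 49th IEEE FOCS (2008), 593--602.

\bibitem{KMOW} P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer, Sum of squares lower bounds for refuting any CSP, arXiv:1701.04521.

\bibitem{ZY} Z. Zhang and R. W. Yeung, On characterization of entropy function via information inequalities, IEEE Trans. Inform. Theory {\bf 44} (1998), 1440--1452.

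\bibitem{LR} E. H. Lieb and M. B. Ruskai, Proof of the strong subadditivity of quantum-mechanical entropy, J. Math. Phys. {\bf 14} (1973), 1938--1941.

\end{thebibliography}

\end{document}
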